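# Private Thinking Time and the Limits of Monte Carlo Continual Resolving in Imperfect Information Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Online game playing algorithms are expected to become safer when they get more time. Monte Carlo Continual Resolving (MCCR) has an $O(T^{-1/2})$ exploitability bound when its pre-play and every resolving take $T$ iterations. We determine what remains of this rate when the computation depends on the player's private information.

Suppose that every information set receives between $T$ and $(1+\gamma)T$ simulator calls, that the algorithm sees its own budget but not $T$, and that the pre-play budget is fixed. For utilities in $[-1,1]$, we prove that the optimal worst-case rate over all online algorithms is
$$\frac{\ln(1+\gamma)}{\ln T\cdot\ln\ln T\cdot\ln\ln\ln T\cdots},$$
in the $\limsup$ sense and with a sharp leading constant. The lower bound uses fixed game trees with unknown chance probabilities. On such a tree, any algorithm with the $O(T^{-1/2})$ rate for equal budgets has worst-case exploitability that does not tend to zero for private ones.

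We also consider MCCR with equal budgets and its proposed targeting of the current information set. For every targeting probability in $(0,1)$, we construct a fixed game in which it is almost maximally exploitable at all large budgets.

## 1 Introduction

An online algorithm computes a strategy only for the situation that occurs in the match. In an imperfect information game, its safety also depends on what it *would have done* with different private information. Continual resolving [2, 3] handles this by performing the same computation for every private hand in a public state. Šustr, Kovařík and Lisý [1] extended the method to general two-player zero-sum extensive-form games and combined it with Monte Carlo CFR (MCCFR) [4]. They bound the exploitability of the resulting algorithm, MCCR, by $O(T_0^{-1/2}+NT_R^{-1/2})$ for $T_0$ pre-play iterations and $N$ resolvings of $T_R$ iterations each.

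In practice, the computation is easily affected by the hand. A time manager may spend longer on difficult decisions. In a phantom game, failed moves that the opponent never sees use up the clock. The implementation in [1] directs 90% of its samples to the current information set, and this is described there as sound. In all these cases, each individual run still satisfies the MCCFR bound. It is natural to hope that the MCCR bound extends to them, with "$T_R$ iterations" replaced by "at least $T_R$ iterations of a valid sampling scheme".

Existing lower bounds do not rule out a polynomial rate in this setting. For offline learning from samples, the optimal rate is $T^{-1/2}$ [9, 10]. Requiring standard estimators to be accurate at all times costs only a $\log\log T$ factor [12]. Requiring last-iterate convergence under bandit feedback worsens the exponent but leaves it positive [13].

The closest work is that of Šustr et al. [7]. They observe that an algorithm can be exploitable if it follows different equilibria in different information sets, and they illustrate this with a game called Coordinated Matching Pennies. They also emulate Online Outcome Sampling [6] in that game, with initial regrets chosen to separate the runs, and measure exploitability $0.17$. Zhang and Sandholm [8] show that a particular method of subgame solving centered on the current information set can be unsafe. These results concern specific algorithms and do not bound what an arbitrary online algorithm can achieve.

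We prove such a bound and a matching upper bound. They apply to algorithms that learn chance probabilities from a simulator, have a fixed pre-play budget, and are not told the budgets of their other hands. Let $L(T)=\ln T\cdot\ln\ln T\cdots$, where the product includes the factors that exceed 1. If budgets can differ by a factor of $1+\gamma$, the optimal worst-case rate is $\ln(1+\gamma)/L(T)$ (Theorem 3.4). Thus a 1% variation in thinking time raises the budget beyond which exploitability $\varepsilon$ is guaranteed from $O(\varepsilon^{-2})$ to $\exp(\varepsilon^{-1+o(1)})$. The opponent never observes the thinking time.

We also find the trade-off between the rates for equal and private budgets, and show that $T^{-1/2}$ survives additive differences of order $\sqrt T$ and no more (Theorem 3.5). Finally, we prove that targeting alone, with the standard zero initialization, can make MCCR almost maximally exploitable (Theorem 4.1).

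Several ideas come from earlier work. The games in Section 3 are perturbed versions of Coordinated Matching Pennies with more actions. The chain argument follows the pattern of the electronic mail game [14] and of impossibility results for imprecise clocks [15]. Randomly shifted grids appear in online search [16] and replicable learning [17]. Random timing is used in [18] for a different purpose, to stop clocks from leaking information. Iterated logarithms of the same kind as $L$ arise in unbounded search [19].

## 2 Background

### 2.1 Imperfect Information Games

We consider finite two-player zero-sum extensive-form games with perfect recall, from the point of view of Player 1. A *tree* $\Gamma$ specifies the histories, the acting players, the information sets, and Player 1's utilities $u\in[-1,1]$. A *game on* $\Gamma$ also specifies the chance probabilities. If the game has value $v$, the exploitability of a strategy is
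$$\operatorname{expl}(\sigma_1)=v-\min_{\sigma_2}u(\sigma_1,\sigma_2).$$

As in [1, Section 5.2], we evaluate a randomized algorithm by its *expected strategy* in a single match. The opponent knows the algorithm but not its random choices. We write $[m]=\{1,\dots,m\}$ and $d(p,q)=\frac12\|p-q\|_1$.

### 2.2 Monte Carlo CFR and Resolving

MCCFR runs Regret Matching [20] at every information set. Given sampled action values $\tilde v^t$, the cumulative regrets are updated from $R^0=0$ by
$$R^t(a)=R^{t-1}(a)+\tilde v^t(a)-\langle\sigma^t,\tilde v^t\rangle .$$
The next strategy $\sigma^{t+1}$ is proportional to the positive part $(R^t)^+$, or uniform if this is zero. By default, $\sigma^1$ is uniform. The identity $\langle\sigma^t,R^t-R^{t-1}\rangle=0$ gives three standard facts.

- **(R1)** If $R^{t-1}$ has a positive entry, so does $R^t$. Indeed, $\langle\sigma^t,R^t\rangle=\langle\sigma^t,R^{t-1}\rangle>0$.
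- **(R2)** If $R^t(a)<0$, then $\sigma^{t+1}(a)=0$. Indeed, the first nonzero regret vector sums to zero, so it has a positive entry and (R1) applies.
- **(R3)** With at most $A$ actions and $|\tilde v^t|\le B$, we have $R^t(a)\le2B\sqrt{At}$. Indeed, $\|(R^t)^+\|_2^2$ grows by at most $4AB^2$ per iteration.

MCCR applies Outcome Sampling MCCFR to a *resolving gadget game* and plays the average strategy. In all our examples, Player 1 acts once, in the public state that contains the root. The gadget then adds a single initial decision of Player 2, who can terminate (T) and receive the estimated root value $\hat v$, or follow (F) into the original game.

## 3 Domain-Independent Limits of Play with Private Budgets

### 3.1 Private Budgets

An *online algorithm* knows $\Gamma$ and has a simulator. One call returns an independent outcome at any chance history that the algorithm chooses. Before the match, it may make $T_0$ calls.

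A *schedule* assigns a positive integer $t(I)$ to each information set $I$ of Player 1. On reaching $I$, the algorithm is told $I$ and $t(I)$, makes at most $t(I)$ calls, and acts. Its memory and all other computation are unrestricted.

**Definition 3.1 (Exploitability with private budgets).** For an online algorithm on $\Gamma$, let $E(T,T')$ be the supremum of its exploitability over all games on $\Gamma$ and all schedules with values in $[T,T']$. For a fixed $\gamma>0$, set
$$\alpha(T)=E(T,T),\qquad \beta(T)=E\big(T,(1+\gamma)T\big),\qquad g=\ln(1+\gamma).$$

The model includes anytime algorithms, which learn their budget only when they are interrupted. The algorithm is not told $T$, since otherwise it could stop after $T$ calls with every hand. In all limits below, $\Gamma$, $\gamma$ and $T_0$ are fixed.

Our lower bounds hold even if the algorithm is told the exact value of the game. Our upper bounds use neither this value nor pre-play.

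### 3.2 The Coordination Game

For $m\ge5$, the tree $\Gamma_m$ has four levels:

1. Chance deals a hand $k\in\{1,2\}$ to Player 1.
2. Player 1 chooses $a\in[m]$.
3. Player 2, having observed nothing, chooses $y\in\{-1,1\}^m$.
4. Chance selects the utility, $+1$ or $-1$.

Let $\rho=1-1/m$, $i\in[m]$ and $0\le\theta\le m^{-3/2}$. In the game $G_{i,\theta}$, the hand is uniform and the utility has mean
$$\rho(-1)^ky_a+\theta\,\mathbf 1[a=i].$$
We write $G_0$ for the game with $\theta=0$.

If the two hands play distributions $p$ and $q$, Player 1 is guaranteed $-\rho\,d(p,q)+\theta(p_i+q_i)/2$. Hence the value is $\theta$, and
$$\operatorname{expl}(p,q)=\rho\,d(p,q)+\theta\Big(1-\frac{p_i+q_i}{2}\Big).\tag{1}$$

Both hands must eventually move to the slightly better action $i$. If one moves before the other, the loss is of constant order, however small $\theta$ is. An algorithm can spread this loss over many budgets, but it cannot avoid it.

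**Lemma 3.2 (Chain bound).** Let $1\le t_0<\dots<t_J$ be integers. If an online algorithm on $\Gamma_m$ satisfies $\alpha(t_J)\le\big(4m^5(T_0+t_0)\big)^{-1/2}$, then
$$\sum_{j=0}^{J-1}E(t_j,t_{j+1})\ \ge\ 1-\frac4m .$$

This lemma, and every lower bound derived from it, remains true if the supremum defining $E$ is restricted to the games $G_{i,\theta}$.

### 3.3 Random Checkpoints

Every tree has a constant $K_\Gamma$ and a procedure $\mathrm{Solve}(s)$ that uses at most $s$ calls and returns a strategy with expected exploitability at most $K_\Gamma/\sqrt s$ (Appendix A.2). We make the hands agree on $s$ by rounding their budgets down to a random grid. The spacing of the grid is set by an increasing bijection $\Phi:(0,\infty)\to\mathbb R$.

> **Algorithm 1: Play with random checkpoints**
>
> 1. Before the match, draw $U$ uniformly from $[0,1)$.
> 2. At the first decision, with budget $t$, set $s=\Phi^{-1}\big(U+\lfloor\Phi(t)-U\rfloor\big)$.
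> 3. Follow the output of $\mathrm{Solve}(s)$ for the whole match.

**Lemma 3.3 (Checkpoint bound).** On every tree and for all $T\le T'$, Algorithm 1 satisfies
$$E(T,T')\ \le\ \frac{K_\Gamma}{\sqrt{\Phi^{-1}(\Phi(T)-1)}}+\Phi(T')-\Phi(T).$$

The proof treats the solver as a black box. For $T'\le(1+\gamma)T$, it applies equally to a continual resolving algorithm that has a $K/\sqrt s$ guarantee and uses at most $s/(1+\gamma)$ calls per decision.

### 3.4 The Optimal Rates

Formally, let $L(t)=1$ for $0<t\le e$, and $L(t)=\ln t\cdot L(\ln t)$ for $t>e$.

**Theorem 3.4 (Optimal rate).** Every online algorithm on $\Gamma_m$ satisfies
$$\limsup_{T\to\infty}\beta(T)L(T)\ \ge\ \Big(1-\frac4m\Big)\ln(1+\gamma).$$
Conversely, for every tree and every $\eta>0$, some online algorithm satisfies
$$\limsup_{T\to\infty}\beta(T)L(T)\ \le\ (1+\eta)\ln(1+\gamma).$$

Since $m$ and $\eta$ are arbitrary, the constant is sharp. The next theorem shows that converging faster with equal budgets forces slower convergence with private ones.

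**Theorem 3.5 (Trade-offs).**

1. If $\alpha(T)\le K/\sqrt T$ for all $T$ on $\Gamma_8$, where $K\ge1$, then
$$\limsup_{T\to\infty}\beta(T)\ge\frac{g}{2g+4\ln(512K)}>0.$$
On every tree and for every $K>K_\Gamma$, some algorithm has $\alpha(T)\le K/\sqrt T$ and $\limsup\beta(T)\le g/(2\ln(K/K_\Gamma))$.

2. Let $0<a<1/2$. If $\alpha(T)=O(T^{-a})$ on $\Gamma_m$, then
$$\limsup_{T\to\infty}\beta(T)\ln T\ge\Big(1-\frac4m\Big)\frac{g}{\ln(1/(2a))}.$$
On every tree, some algorithm has $\alpha(T)=O(T^{-a})$ and $\limsup\beta(T)\ln T\le g/\ln(1/(2a))$.

3. If $w(T)/\sqrt T\to\infty$, no algorithm on $\Gamma_8$ has $E(T,T+w(T))=O(T^{-1/2})$. If $w(T)=O(\sqrt T)$, this rate is attainable on every tree.

The proofs are in Appendix A.

Part 1 applies to MCCR without its practical modifications, even when pre-play supplies the exact root value. In the games $G_{i,\theta}$, an Outcome Sampling iteration takes two calls, and every chance probability is at least $1/(4m)$. The MCCFR bound [5] therefore holds with one constant for all these games. With the exact root value, exploitability in the gadget equals exploitability in the original game, so $\alpha(T)\le K/\sqrt T$ on these games. Hence the guarantee for "$T_R$ iterations" does not extend to "between $T_R$ and $1.01\,T_R$ iterations".

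One might hope that variance reduction [11], or even an exact solver, would restore a polynomial rate. Continuity alone prevents this.

**Proposition 3.6 (Exact solvers).** Let an algorithm on $\Gamma_m$ read the chance probabilities, and let budgets count its iterations. Suppose that for each hand, budget and $i$, its action distribution in $G_{i,\theta}$ is continuous at $\theta=0$. Then $\beta(T)$ is not $O((\ln T)^{-c})$ for any $c>1$. The assumption holds for full-traversal CFR with simultaneous updates, started from a generic fully mixed profile.

## 4 Monte Carlo Continual Resolving with Targeting

We now give all hands equal budgets and consider the sampling scheme of [1, Section 4.1.4]. With probability $\lambda$, an iteration samples a history through the current information set. Otherwise it samples the hand from the chance distribution. Both gadget actions are always evaluated, and importance weights keep the estimates unbiased.

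By *targeted MCCR* we mean the abstract MCCR of [1] with this one modification. It uses simultaneous updates and exploration rate $\epsilon$, starts each resolving from zero regrets, and takes $\hat v$ to be the exact value of the average pre-play profile.

**Theorem 4.1 (Targeting is unsound).** For all $\lambda,\epsilon\in(0,1)$ and $\kappa\in(0,1/6)$, there is a game with value $0$ and utilities in $[-1,\kappa]$, in which each player moves once, such that targeted MCCR has exploitability at least $1-6\kappa$ for all sufficiently large $T_0$ and $T_R$.

No strategy in this game has exploitability above $1$. Unlike in Section 3, a single game works for all large budgets. The theorem also holds if the gadget is omitted for the first move.

The proof is in Appendix B. For a short initial period, the simulated opponent plays an action against which one risky reply is best. The targeted hand is sampled often enough to learn that reply, while almost all other hands are not sampled at all. The simulated opponent then switches permanently to an action against which nothing can be learned. Within each run the risky reply is rare, and so it is safe. In the match, however, the hand that is played is always the targeted one.

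The exploitability experiments in [1] were run with targeting disabled, so they could not reveal this effect.

## 5 Conclusion

The $T^{-1/2}$ rate of MCCR depends on all hands performing nearly the same computation. With simulator access, fixed pre-play, and private budgets that vary by a constant factor, the best worst-case rate is $\ln(1+\gamma)/L(T)$. With private targeting, MCCR can lose almost the whole stake in a fixed game. Both problems are avoided by choosing the sampling scheme and the iteration count from public information only. If no common count is available, random checkpoints are asymptotically optimal.

The lower bounds of Section 3 hold along a sequence of budgets, and the hard chance probabilities depend on the budget. How large these effects are in games such as poker or Phantom Tic-Tac-Toe remains an empirical question.

# Appendix

## A The Proofs for Section 3

### A.1 The Chain Bound

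*Proof of Lemma 3.2.* Put $n=T_0+t_0$ and $\theta=m^{-3/2}n^{-1/2}$. The assumption then reads $\alpha(t_J)\le\theta/(2m)$.

Run the algorithm with hand 1, budget $t_0$ and the simulator of $G_0$. If it expects to be told the value of the game, tell it $\theta$. Some action $i$ is played with probability at most $1/m$. Fix this $i$.

Let $x_k(t)$ be the probability that the algorithm plays $i$ in $G_{i,\theta}$ with hand $k$ and budget $t$. This number does not depend on the budget of the other hand.

*The start of the chain.* Two $\pm1$ variables with means $\mu'$ and $\mu$ have Kullback–Leibler divergence at most their $\chi^2$-divergence, which is $(\mu'-\mu)^2/(1-\mu^2)$. Each call therefore contributes at most $\theta^2/(1-\rho^2)\le m\theta^2$ to the divergence of the run in $G_{i,\theta}$ from the run in $G_0$. By the chain rule, the total is at most $nm\theta^2=m^{-2}$. Pinsker's inequality gives
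$$x_1(t_0)\le 2/m.$$

*The end of the chain.* Give both hands budget $t_J$. By (1),
$$\theta\Big(1-\frac{x_1(t_J)+x_2(t_J)}2\Big)\le\frac{\theta}{2m}.$$
Thus $x_k(t_J)\ge1-1/m$ for both hands.

*The links.* Let $k_j=1$ for even $j$ and $k_j=2$ for odd $j$. Consider the schedule that gives budget $t_j$ to hand $k_j$ and budget $t_{j+1}$ to hand $k_{j+1}$. By (1),
$$E(t_j,t_{j+1})\ge\rho\big(x_{k_{j+1}}(t_{j+1})-x_{k_j}(t_j)\big).$$
The sum of the right-hand sides telescopes to at least $\rho(1-3/m)\ge1-4/m$. ∎

### A.2 The Checkpoint Bound

We first construct $\mathrm{Solve}(s)$. Suppose $\Gamma$ has at most $c\ge1$ chance histories, each with at most $A$ outcomes, and set $K_\Gamma=2c\sqrt{2cA}$. For $s<c$, any strategy meets the bound, because $K_\Gamma/\sqrt s>2$.

For $s\ge c$, sample each chance history $n=\lfloor s/c\rfloor\ge s/(2c)$ times and return a maximin strategy of the empirical game. Let $Z$ be the sum, over chance histories, of the distances $d$ between the empirical and true distributions. By Cauchy–Schwarz, $\mathbb EZ\le\frac c2\sqrt{A/n}$. Coupling the chance outcomes shows that the utility of every profile differs between the two games by at most $2Z$. The output thus has exploitability at most $4Z$, and $4\,\mathbb EZ\le K_\Gamma/\sqrt s$.

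*Proof of Lemma 3.3.* The algorithm respects its budget, since $s\le t$. For $t\ge T$, we also have $s\ge s_{\min}:=\Phi^{-1}(\Phi(T)-1)$.

Fix a game of value $v$, a schedule with values in $[T,T']$, and an opponent strategy $\sigma_2$. Let $r$ be the number of points of $U+\mathbb Z$ in $(\Phi(T),\Phi(T')]$. Then $\mathbb Er=\Phi(T')-\Phi(T)$.

Now condition on $U$. The number $s$ takes at most $r+1$ values. It is determined by the first information set at which Player 1 acts, and the distribution of that information set depends only on chance and $\sigma_2$. Let $s^*$ be the most likely of these values. Player 1 acts with some $s\ne s^*$ with probability at most $r/(r+1)$.

Outside this event, the match can be coupled to coincide with one in which Player 1 always uses $\mathrm{Solve}(s^*)$. Utilities differ by at most 2, so Algorithm 1 receives at least
$$v-\frac{K_\Gamma}{\sqrt{s_{\min}}}-\frac{2r}{r+1}.$$
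Finally, $2r/(r+1)\le r$ for every integer $r\ge0$. Taking the expectation over $U$ completes the proof. ∎

### A.3 The Iterated Logarithm

The function $L$ is nondecreasing and unbounded. Define
$$\Lambda(t)=\int_1^t\frac{ds}{sL(s)}.$$
For $t\ge1$ we have $L(e^t)=tL(t)$. Together with $\Lambda(e)=1$, the substitution $s=e^z$ gives
$$\Lambda(e^t)=1+\Lambda(t)\qquad(t\ge1).\tag{2}$$
Since $\Lambda=\ln$ on $(0,e]$, it follows that $\Lambda$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$.

We also have $L(t)\le t$ for $t\ge1$. This is clear on $[1,e]$, and extends by induction because $L(e^t)=tL(t)\le t^2\le e^t$. Consequently,
$$L(T)\le(\ln T)^2\qquad(T\ge e).\tag{3}$$

### A.4 The Upper Bounds

Each upper bound is an application of Lemma 3.3.

*Theorem 3.4.* Take $\Phi=(1+\eta)\Lambda$. For large $T$, (2) gives
$$\Lambda(T)-\Lambda\big((\ln T)^5\big)=1+\Lambda(\ln\ln T)-\Lambda(5\ln\ln T)\ge1-\frac{\ln5}{L(\ln\ln T)}.$$
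The right-hand side tends to 1, so eventually $\Phi^{-1}(\Phi(T)-1)\ge(\ln T)^5$. Hence
$$\beta(T)\le\frac{K_\Gamma}{(\ln T)^{5/2}}+\frac{(1+\eta)g}{L(T)}.$$
By (3), the first term is $o(1/L(T))$.

*Theorem 3.5, part 1.* Take $\Phi(t)=\ln t/(2\ln(K/K_\Gamma))$. Then $\Phi^{-1}(\Phi(T)-1)=TK_\Gamma^2/K^2$. This gives $\alpha(T)\le K/\sqrt T$ and $\beta(T)\le K/\sqrt T+g/(2\ln(K/K_\Gamma))$.

*Part 2.* Take $\Phi(t)=\ln\ln t/\ln(1/(2a))$ for $t\ge e$, extended in any way to an increasing bijection. For large $T$, we have $\Phi^{-1}(\Phi(T)-1)=T^{2a}$. Thus $\alpha(T)\le K_\Gamma T^{-a}$ and
$$\beta(T)\le K_\Gamma T^{-a}+\frac{g}{\ln(1/(2a))\ln T}.$$

*Part 3.* Take $\Phi=\ln$. Then $E(T,T+w)\le K_\Gamma\sqrt{e/T}+w/T$. ∎

### A.5 The Lower Bounds

For a large integer $t_0$ and a threshold $H>t_0$, define $t_{j+1}=\lfloor(1+\gamma)t_j\rfloor$, and let $J$ be the first index with $t_J\ge H$. Then $E(t_j,t_{j+1})=\beta(t_j)$. Moreover, $\ln(t_{j+1}/t_j)=g-o(1)$ uniformly in $j$ as $t_0\to\infty$.

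Let $F$ be $L$ or $\ln$, and suppose that $\beta(T)\le cg/F(T)$ for all large $T$. For $1\le j<J$, monotonicity of $F$ gives
$$\frac{\ln(t_j/t_{j-1})}{F(t_j)}\le\int_{t_{j-1}}^{t_j}\frac{dt}{tF(t)}.$$
Since $t_{J-1}<H$, summing yields
$$\sum_{j<J}\beta(t_j)\le\frac{cg}{F(t_0)}+(c+o(1))\int_{t_0}^H\frac{dt}{tF(t)}.\tag{4}$$

*Theorem 3.4.* Take $F=L$ and $H=e^{t_0}$. Then
$$\alpha(t_J)\le\beta(t_J)\le cg/\ln t_J\le cg/t_0,$$
so Lemma 3.2 applies for large $t_0$. By (2), the integral in (4) equals 1. Letting $t_0\to\infty$ gives $c\ge1-4/m$.

*Theorem 3.5, part 1.* Take $t_0\ge T_0$ and $H=(512K)^2t_0$. Then
$$\alpha(t_J)^2\le\frac{K^2}H=\frac1{8^6t_0}\le\frac1{4\cdot8^5(T_0+t_0)}.$$
By Lemma 3.2, some $\beta(t_j)$ is at least $1/(2J)$. Here $J\le1+2\ln(512K)/g+o(1)$. As $t_0$ is arbitrarily large, the claim follows.

*Part 2.* Take $F=\ln$ and $H=t_0^b$ with $b>1/(2a)$. Then $\alpha(t_J)=O(t_0^{-ab})=o(t_0^{-1/2})$, so Lemma 3.2 applies for large $t_0$. The integral in (4) equals $\ln b$, and hence $c\ln b\ge1-4/m$. Now let $b$ decrease to $1/(2a)$.

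*Part 3.* Suppose $E(T,T+w(T))\le K/\sqrt T$ with $K\ge1$. Then also $\alpha(T)\le K/\sqrt T$. Use the threshold $H$ from part 1, but with the chain $t_{j+1}=t_j+\lfloor w(t_j)\rfloor$. Since $w(T)/\sqrt T\to\infty$, this chain has $J=o(\sqrt{t_0})$ steps. Each $E(t_j,t_{j+1})$ is at most $K/\sqrt{t_0}$, so their sum tends to zero. This contradicts Lemma 3.2. ∎

### A.6 Exact Solvers

*Proof of Proposition 3.6.* Suppose $\beta(T)=O((\ln T)^{-c})$ with $c>1$. Along the infinite chain $t_{j+1}=\lfloor(1+\gamma)t_j\rfloor$, the numbers $\ln t_j$ grow linearly. We can therefore choose $t_0$ so large that $\sum_j\beta(t_j)<1-4/m$.

Choose an action $i$ that hand 1 plays with probability at most $1/m$ in $G_0$ at budget $t_0$. By continuity, there is a $\theta\in(0,m^{-3/2}]$ for which $x_1(t_0)\le2/m$ in $G_{i,\theta}$. For large $J$, we have $\alpha(t_J)\le\beta(t_J)\le\theta/(2m)$. The last two steps of Appendix A.1 now give $\sum_{j<J}\beta(t_j)\ge1-4/m$, a contradiction.

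For CFR, take a fully mixed initial profile in which the two hands play different distributions and the vector $\mathbb E[y]$ is not constant. These conditions hold generically. In $G_0$, the initial action values are then nonconstant at all three information sets, so each has a positive regret after the first iteration. By (R1), the denominators in Regret Matching never vanish afterwards. By induction, every iterate and every average strategy is continuous at $\theta=0$. ∎

## B The Proof of Theorem 4.1

### B.1 The Counterexample

Let $\omega=\kappa^2/2$ and $A=\lceil8/\kappa\rceil$. The integers $M\ge16$ and $n$ are chosen in Appendix B.3.

Chance deals Player 1 a hand $k\in\{0,\dots,n\}$, with probabilities $\mu(0)=\kappa$ and $\mu(k)=(1-\kappa)/n$ for $k\ge1$. Hand 0 has $M$ actions. The other hands, which we call *ordinary*, have $A$ actions. Player 2 observes nothing and chooses *pass*, *lure* or *trap*. Player 1's utilities $u(k,a,b)$ are:

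| Hand and action | pass | lure | trap |
|---|---|---|---|
| $k\ge1,\ a=1$ | $0$ | $0$ | $-1$ |
| $k\ge1,\ a\ne1$ | $0$ | $-\omega$ | $\kappa$ |
| $k=0,\ a=1$ | $0$ | $\kappa$ | $0$ |
| $k=0,\ a\ne1$ | $0$ | $0$ | $0$ |

Let $x$ be the average probability of action 1 over the ordinary hands, and let $z$ be its probability at hand 0. Player 2's expected utilities are $V(\text{pass})=0$ and
$$V(\text{lure})=\omega\big((1-\kappa)(1-x)-2z\big),\qquad V(\text{trap})=(1-\kappa)\big(x-\kappa(1-x)\big).\tag{5}$$

Call a strategy *calm* if $x\le\kappa/4$, and call an iteration calm if Player 1's current strategy is. For calm strategies, (5) gives
$$V(\text{trap})\le-\omega,\qquad V(\text{lure})\ge\omega/2\ \text{ if }z=1/M,\qquad V(\text{lure})\le-\omega\ \text{ if }z=1.\tag{6}$$
In particular, the game has value 0.

### B.2 The Targeted Resolver

Fix an ordinary hand $k^*$ as the target, and fix a terminate payoff $\hat v\in[-1,\omega/4]$. Write $f^t=\sigma^t(\mathrm F)$.

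Iteration $t$ samples a hand $k$ with probability $q(k)=\lambda\mathbf 1[k=k^*]+(1-\lambda)\mu(k)$. It samples actions $a$ and $b$ from distributions $q^t(\cdot\mid k)$ and $q^t(\cdot)$, which put weight $1-\epsilon$ on the current strategies and weight $\epsilon$ on uniform play. With
$$W=\frac{\mu(k)\,u(k,a,b)}{q(k)\,q^t(a\mid k)\,q^t(b)},$$
the standard sampled counterfactual values are
$$\tilde v^t(k,a)=f^t\sigma^t(b)W,\qquad \tilde v^t(b)=-\sigma^t(k,a)W,$$
$$\tilde v^t(\mathrm F)=\sigma^t(b)\tilde v^t(b),\qquad \tilde v^t(\mathrm T)=\hat v.$$
All other sampled values are zero.

We track three information sets: the target hand and the two decisions of Player 2. At the target, we multiply all values by the constant $q(k^*)/\mu(k^*)$, which does not affect Regret Matching. The tracked values are then bounded in absolute value by
$$B=\frac{A}{\epsilon(1-\epsilon)(1-\lambda)}.$$
Their conditional means given the past lie in $[-1,1]$. With $V^t$ denoting (5) at the current strategy, these means are:

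- $V^t(b)$ for $b\in\{\text{pass},\text{lure},\text{trap}\}$;
- $\sum_b\sigma^t(b)V^t(b)$ for F, and $\hat v$ for T;
- $q(k^*)f^t\sum_b\sigma^t(b)u(k^*,a,b)$ for action $a$ of the target.

Let $\mathcal E$ be the event that, for all $t$ and all $A+5$ tracked actions, the sum of the first $t$ sampled values is within $Ct^{2/3}$ of the sum of their conditional means. By Azuma's inequality,
$$\Pr[\mathcal E^c]\le2(A+5)\sum_{t\ge1}\exp\!\Big(-\frac{C^2t^{1/3}}{8B^2}\Big).$$
Choose $C$ so that this is at most $\kappa$. Neither $B$ nor $C$ depends on $M$, $n$ or $\hat v$.

We say that an action *beats* another in an iteration if its conditional mean is larger by at least $\lambda\omega/4$.

**Lemma B.1 (Elimination).** There is an integer-valued function $\psi$ with $\psi(\tau)>\tau$, depending only on $\lambda,\epsilon,\kappa$, such that the following holds on $\mathcal E$ at each tracked information set. If $t\ge\psi(\tau)$ and $a^*$ beats $a$ in iterations $\tau+1,\dots,t$, then $\sigma^{t+1}(a)=0$.

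*Proof.* By (R3) and the definition of $\mathcal E$,
$$R^t(a)=R^t(a^*)-\sum_{s\le t}\big(\tilde v^s(a^*)-\tilde v^s(a)\big)\le2B\sqrt{At}+2Ct^{2/3}+2\tau-\frac{\lambda\omega}4(t-\tau).$$
Choose $\psi(\tau)$ so that this is negative for all $t\ge\psi(\tau)$, and apply (R2). ∎

### B.3 The Choice of Parameters

Define, in this order,
$$\tau_1=\psi(0),\qquad\tau_2=\psi(\tau_1),\qquad\tau_3=\psi(\tau_2),\qquad M=\max\{16,\lceil\tau_3/\kappa\rceil\},$$
$$p=\frac{(1-\lambda)\kappa\epsilon}{3M},\qquad\tau_4=\tau_3+\Big\lceil\frac1{p\kappa}\Big\rceil,\qquad\tau_5=\psi(\tau_4),\qquad n=\Big\lceil\frac{8\tau_5}\kappa\Big\rceil.$$
Each iteration changes the strategy of at most one hand. The first $\tau_5+1$ iterations therefore have $x\le1/A+\tau_5/n\le\kappa/4$, so they are calm.

Let $D$ be the first iteration that samples $(k,a,b)=(0,1,\text{lure})$ while $f^t\sigma^t(\text{lure})>0$, with $D=\infty$ if there is none. Only such iterations change the regrets of hand 0. Thus hand 0 is uniform up to and including iteration $D$. After that iteration, only action 1 has positive regret, and later updates preserve this. Hence $z=1/M$ for $t\le D$, and $z=1$ for $t>D$.

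Since hand 0 is uniform until $D$, we have $\Pr[D\le\tau_3]\le\tau_3/M\le\kappa$. Every iteration samples $(0,1,\text{lure})$ with conditional probability at least $p$. The probability that no iteration in $(\tau_3,\tau_4]$ does so is at most $e^{-1/\kappa}\le\kappa$.

With probability at least $1-3\kappa$, all three of the following therefore hold:

- the event $\mathcal E$ occurs;
- $D>\tau_3$;
- some iteration in $(\tau_3,\tau_4]$ samples $(0,1,\text{lure})$.

We assume them throughout Appendix B.4.

### B.4 The Course of a Run

*Step 1: the target learns action 1.* Put $D'=\min\{D,\tau_4\}$, so $D'\ge\tau_3+1$. By (6), lure beats pass and trap in every iteration up to $D'$. Lemma B.1 gives $\sigma^t(\text{lure})=1$ for $\tau_1<t\le D'$.

In these iterations, F has mean at least $\omega/2\ge\hat v+\omega/4$, so it beats T. Hence $f^t=1$ for $\tau_2<t\le D'$.

In iterations $\tau_2+1,\dots,\tau_3$, action 1 of the target thus has an advantage of $q(k^*)\omega\ge\lambda\omega$ over every other action. Hence $\sigma^{\tau_3+1}(k^*,1)=1$.

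*Step 2: hand 0 learns to punish lure.* We claim that $D\le\tau_4$. Otherwise, Step 1 gives $f^t\sigma^t(\text{lure})=1$ throughout $(\tau_3,\tau_4]$. The sample of $(0,1,\text{lure})$ in this interval then contradicts the definition of $D$. Thus $z=1$ in every iteration after $\tau_4$.

*Step 3: Player 1 stops learning.* Let $t>\tau_5$, and suppose that all iterations up to $t$ are calm. By (6), pass beats lure and trap in iterations $\tau_4+1,\dots,t-1$. So $\sigma^t(\text{pass})=1$.

Iteration $t$ then samples either pass, whose utility is zero, or an action $b$ with $\sigma^t(b)=0$. In both cases Player 1's regrets are unchanged, so iteration $t+1$ is calm. By induction from $t=\tau_5+1$, every iteration is calm.

*Step 4: the target keeps action 1.* Since every iteration is calm, pass always beats trap. Hence $\sigma^t(\text{trap})=0$ for all $t>\tau_1$. From then on, the target's sampled value is zero for action 1 and nonpositive for its other actions. While the target plays action 1, the regret of that action stays constant and no other regret increases. By Step 1 and induction,
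$$\sigma^t(k^*,1)=1\qquad\text{for all }t>\tau_3.\tag{7}$$

### B.5 The Expected Strategy

Pre-play is ordinary MCCFR, so $\hat v$ converges in probability to the game value 0 as $T_0\to\infty$ [4, 5]. Take $T_0$ large enough that $\Pr[\hat v>\omega/4]\le\kappa/2$, and take $T_R\ge2\tau_3/\kappa$.

Whichever ordinary hand is dealt, it becomes the target. With probability at least $1-3\kappa-\kappa/2$, property (7) holds, and the average strategy then gives action 1 probability at least $1-\kappa/2$. The expected strategy of targeted MCCR therefore has $x\ge1-4\kappa$. By (5), an opponent who plays trap receives at least
$$(1-\kappa)(1-4\kappa-4\kappa^2)\ge(1-\kappa)(1-5\kappa)\ge1-6\kappa.$$
The game has value 0, so this is a lower bound on the exploitability. If the gadget is omitted, the same proof applies with $f^t\equiv1$. ∎
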